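\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\title{Why Symbolic Solutions of Neural Networks Need Not Be Compositional:
Irreducible Measures and the Failure of the Idempotent Theorem in Degree Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The weight measures of a two-layer quadratic network form a semi-ring on which monomial potentials act as homomorphisms, so solutions with $0/1$-valued potentials can be combined into new ones. We ask whether every such solution of small mass arises from a bounded number of simpler ones. For bilinear potentials the answer is yes, by the recent characterization of idempotent Schur multipliers. We prove that for cubic potentials, which are the ones these networks have, the answer is no, in three senses. (1) Irreducible solutions occur at every level: for all $1\le K<K'$, no bounded number of Boolean solutions of mass $K$ suffices to express those of mass $K'$, under any rule of combination. (2) Explicit Latin squares of order $n$ have mass at most $4$, yet any description of them by equations over arbitrary groups needs $(\log n)^{1/7-o(1)}$ equations. (3) Some tasks are solved exactly at mass $O(K^2)$, while any combination of boundedly many group equations and mass-$K$ margin classifiers does essentially no better than the zero predictor. In particular, Cohen's idempotent theorem does not extend to the nuclear norm of three-way tensors, and no library of primitives of bounded mass repairs it.
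\end{abstract}

\section{Introduction}

A recurring hope in neurosymbolic AI is that a network which solves a discrete task exactly and economically has assembled a few simple symbolic parts. The best evidence comes from group arithmetic, where two-layer networks provably learn irreducible representations \cite{he}, and where a suitable complexity measure is minimized exactly by group tables \cite{huh}. Tian \cite{tian} found a semi-ring structure on the weights of quadratic networks and used it to build global optimizers out of partial solutions. Wang and Wang \cite{ww} carried this structure over to measures. They describe a symbolic solution as a measure whose \emph{monomial potentials} take the values $0$ and $1$, and they propose that general solutions are composed from special ones.

However, only one direction of this proposal has been proved: suitable sums and products of solutions are again solutions. Rule extraction and weight-space factorization need the converse, namely that \textbf{every economical solution comes apart into a few simpler ones}. There are good reasons to expect it. Cohen's idempotent theorem \cite{cohen,gs} says this for measures on a compact Abelian group whose Fourier coefficients are all $0$ or $1$. The analogue for matrices, studied as a conjecture in \cite{hhh}, was proved in 2026 \cite{beke}. It gives the converse for bilinear potentials. The potentials of a quadratic network, however, have degree three.

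In this work we settle the cubic case. We measure a solution by the total mass of neurons it needs when all weights lie in $[-1,1]$, and we show that:
\begin{itemize}
\item \emph{Irreducible solutions exist at every mass.} For every $1\le K<K'$ and every $L$, some Boolean solution of mass $K'$ is not a function of any $L$ Boolean solutions of mass $K$ (Theorem~\ref{thm:irr}). In degree two, mass $1$ already generates everything.
\item \emph{Group equations do not explain cheap multiplication tables.} Explicit Latin squares of mass at most $4$ need $(\log n)^{1/7-o(1)}$ equations, even over non-Abelian groups (Theorem~\ref{thm:eq}). This is within a polynomial of the $O(\log n)$ equations that describe any table whatsoever.
\item \emph{Approximation does not help.} There are tasks with zero loss at mass $O(K^2)$ on which every bounded composition of group equations and mass-$K$ classifiers has almost the loss of the zero predictor (Theorem~\ref{thm:approx}).
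\end{itemize}
All three results use one construction. A third index can check a promise about many inputs at once without knowing which input matters. This turns a two-variable problem with a promise, to which no idempotent theorem applies, into a three-variable problem without one. Most of the work lies in proving that the third index gives no further help.

Our results concern the solution space. They hold for any training method that reaches a solution, and we make no claim about the convergence of a particular method. The tasks are constructed for the purpose and are easy to compute. What they lack is a decomposition into few discrete parts.

\section{A Framework for Composing Solutions of Reasoning Tasks}\label{sec:frame}

We first recall the example behind \cite{tian,ww}, and then define the size of a solution and what it means to compose solutions.

\subsection{Motivating Example: Group Equations in Quadratic Networks}

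\paragraph{Task Definition.}
A \emph{task} is a Boolean tensor $F:I_1\times I_2\times I_3\to\{0,1\}$ on finite index sets. We read $F(i,j,k)=1$ as saying that $k$ is a correct answer to the input $(i,j)$. A binary operation $\circ$ gives the task $\one[i\circ j=k]$. If $\circ$ is bijective in each argument, this task is a \emph{Latin square}.

\paragraph{Neural Architecture.}
A neuron is a point $(a,b,c)$ of $M=[-1,1]^{I_1}\times[-1,1]^{I_2}\times[-1,1]^{I_3}$, and a network is a finite non-negative measure $\mu$ on $M$. On one-hot inputs its output is
\[
o_\mu(i,j,k)=\int c_k\,(a_i+b_j)^2\,d\mu .
\]

\paragraph{Loss Function.}
For $F\ne0$ we use the squared loss $H(o)=\|o-F\|_2^2/\|F\|_2^2$, where $\|\cdot\|_2$ is the Euclidean norm over all entries. The zero predictor has loss $1$.

\begin{definition}[Group Equations]
A \emph{group equation} is a task $\one[f(i)\,g(j)\,h(k)=1]$, where $f,g,h$ are arbitrary maps from the index sets into an arbitrary group.
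\end{definition}

Examples are group tables under any relabeling, equality tests between two indices, and predicates of a single index.

\subsection{From Neurons to the Mass of a Task}

Following \cite{ww}, the cubic \emph{monomial potentials} (MPs) of $\mu$ are
\[
\rho[\mu](i,j,k)=\int a_ib_jc_k\,d\mu .
\]
We call $\mu$ a \emph{Boolean solution} if $\rho[\mu]$ is a task. In the terminology of \cite{tian,ww}, its $0$-set and $1$-set together contain all these monomials.

\begin{definition}[Mass]
The \emph{mass} of a real tensor $T$ is $\|T\|=\min\{\mu(M):\rho[\mu]=T\}$. The mass of a matrix is defined in the same way from the potentials $\int a_ib_j\,d\mu$.
\end{definition}

This is the nuclear, or projective, norm on $\ell_\infty\otimes\ell_\infty\otimes\ell_\infty$. Up to constants it is also the cost of solving the task.

\begin{proposition}\label{prop:net}
The least total mass of a network with $o_\mu=F$ lies between $\|F\|/4$ and $\|F\|/2$. An equation over an Abelian group has mass at most $4$, and at most $1$ if the group is $\F_2^d$.
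\end{proposition}

All proofs are in Appendix~\ref{app:proofs}. A typical Latin square of order $n$ has mass $\Omega(\sqrt n)$ (Sec.~\ref{sec:sample}). A mass bounded independently of $n$ therefore means that a task is about as cheap as modular addition, and far cheaper than memorization.

\subsection{Composition through the Semi-Ring}

In the semi-ring of \cite{ww}, addition is the sum of measures, and $\mu*\mu'$ is the image of $\mu\otimes\mu'$ under coordinatewise multiplication. The MPs satisfy $\rho[\mu+\mu']=\rho[\mu]+\rho[\mu']$ and $\rho[\mu*\mu']=\rho[\mu]\rho[\mu']$ entrywise. Any semi-ring expression in $L$ Boolean solutions, even with real coefficients, is therefore a composition in the following wider sense.

\begin{definition}[Composition]
A \emph{composition} of tasks $G_1,\dots,G_L$ on common index sets is a tensor $\Phi(G_1,\dots,G_L)$, where an arbitrary function $\Phi:\{0,1\}^L\to\mathbb R$ is applied entrywise.
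\end{definition}

Every task on index sets of size $n$ is a composition of the $3\lceil\log_2n\rceil$ bits of its indices. The question is whether small mass forces a bound on $L$ that does not depend on $n$.

\section{Algebraic Structure of Boolean Solutions}\label{sec:alg}

\subsection{Compositionality in Degree Two}

Beke, Goh, Hatami, Jaffe and Naylor \cite{beke} prove that a Boolean matrix of Schur multiplier norm at most $K$ is a signed sum of at most $L(K)$ matrices of the form $\one[f(i)=g(j)]$. The multiplier norm is at most the mass, and each such equality matrix has mass at most $1$. In degree two, therefore, solutions of mass $K$ are compositions of boundedly many solutions of mass $1$.

The natural cubic analogue would replace equalities by Abelian group equations, which play the role of the cosets in Cohen's theorem. We will see that no family of bounded mass can play this role.

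\subsection{Lifting Promise Problems to Degree Three}

\begin{definition}[Promise Problem]
A \emph{promise problem} is a finite set $V$ with two disjoint collections of pairs $E_0,E_1\subset V\times V$. We write $E=E_0\cup E_1$, and we let $\phi:E\to\{0,1\}$ be the indicator of $E_1$. The mass $\|\phi\|$ is the least mass of a real matrix that agrees with $\phi$ on $E$.
\end{definition}

We allow a pair to be listed several times, which is needed only for Theorem~\ref{thm:approx}. An element $e\in E^m$ is a list of $m$ \emph{rows} $e_s=(x_s,y_s)$. We call $x,y\in V^m$ its \emph{ends}.

\begin{definition}[Lift]
Let $I_1=I_2=[m]\times V^m$ and $I_3=E^m$. A triple $((s,x),(s',y),e)$ is \emph{consistent} if $s=s'$ and $e$ has ends $x,y$. We then write it as $(s,e)$. The \emph{$m$-th lift} of $\phi$ is the task with $F_m(s,e)=\phi(e_s)$ on consistent triples and $F_m=0$ elsewhere.
\end{definition}

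This is the number-on-the-forehead arrangement of \cite{cfl}. The first two indices know the pointer $s$ but see only one end each. The third sees both ends, and so enforces the promise, but it does not see the pointer.

\begin{proposition}\label{prop:lift}
For every $m$ we have $\|F_m\|\le\|\phi\|$. If no pair is repeated, $F_m$ is a subtensor of a Latin square of order at most $16m|V|^{2m}$ and mass at most $\|\phi\|+1$.
\end{proposition}

\subsection{Irreducible Solutions at Every Mass}

\begin{theorem}[Irreducibility]\label{thm:irr}
For all real numbers $1\le K<K'$ and every integer $L$, there is a task of mass at most $K'$ that is not a composition of $L$ tasks of mass at most $K$. There is also a Latin square of mass at most $K'+1$ with this property.
\end{theorem}

Thus, however the task is split into $L$ Boolean parts, one part costs almost as much as the whole. Adding index sets with one element extends the first statement to every degree above three.

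The promise problem asks to distinguish two Hamming distances, whose ratio fixes the threshold. The proof uses Ramsey theory to make the parts homogeneous. This idea comes from Fang, Hambardzumyan, Harms and Hatami \cite{fhhh}, who showed that constant-cost randomized communication has no complete problem. Their separation, like the quantitative one in \cite{ghr}, concerns matrices that are computed only with a margin. By \cite{beke}, the exact mass of such examples is unbounded.

\section{Limits of Symbolic Description}\label{sec:limits}

Theorem~\ref{thm:irr} gives no useful rate and concerns exact computation only. It also does not cover non-Abelian equations, whose mass can be large. We now address these three points.

\subsection{Exact Descriptions Need Many Group Equations}

\begin{theorem}[Lower Bound for Group Equations]\label{thm:eq}
For infinitely many $n$ there is an explicit Latin square of order $n$ and mass at most $4$ that is not a composition of $L$ group equations unless
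\[
L\ \ge\ c\,\frac{(\log n)^{1/7}}{\log\log n}.
\]
Here $c>0$ is an absolute constant.
\end{theorem}

The table is addition in $\F_2^d$ with one output bit corrected. The correction depends on whether a certain binary matrix has rank one or rank three. A network averages over random bilinear tests and obtains $2^{-\rank}$ exactly. A short list of equations cannot reproduce this average.

\subsection{Approximate Descriptions Fail as Well}

We now also allow parts that a small network computes only after thresholding.

\begin{definition}[Margin Predicate]
A task $G$ is a \emph{$K$-margin predicate} if some tensor $T$ with $\|T\|\le K$ satisfies $T\ge1$ wherever $G=1$ and $T\le-1$ wherever $G=0$.
\end{definition}

A task of mass $K$ is a $(2K+1)$-margin predicate.

\begin{theorem}[Inapproximability]\label{thm:approx}
Let $K\ge3$, $L\ge1$ and $0<\epsilon<1$. There is a task $F\neq0$ with $\|F\|\le201K^2$ such that
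\[
H\big(\Phi(G_1,\dots,G_L)\big)\ \ge\ 1-\epsilon
\]
for every $\Phi:\{0,1\}^L\to\mathbb R$, whenever each $G_\ell$ is a group equation or a $K$-margin predicate.
\end{theorem}

The bound on the mass depends on neither $L$ nor $\epsilon$. The promise problem asks whether two sign vectors are orthogonal or have a prescribed small correlation, a variant of the problem in \cite{bcw}. We prove that a composition which accepts a noticeable share of the correct answers also accepts a noticeable share of a much larger set of wrong ones.

\section{Consequences for Neurosymbolic Systems}

\subsection{Sample Complexity of Irreducible Tasks}\label{sec:sample}

The tasks above are not statistically complex.

\begin{proposition}\label{prop:count}
For $K\ge1$ and $n\ge2$, at most $2^{O(K^2n\log n)}$ tasks on $[n]^3$ have mass at most $K$.
\end{proposition}

By the union bound, $O((K^2n\log n+\log(1/\delta))/\epsilon)$ random examples suffice to learn such a task to error $\epsilon$ with confidence $1-\delta$. For the Latin squares of Theorem~\ref{thm:eq}, this is the same bound as for an Abelian group under an unknown labeling. Since there are $2^{\Theta(n^2\log n)}$ Latin squares, the proposition also shows that almost all of them have mass $\Omega(\sqrt n)$.

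\subsection{Constraints on Architecture Design}

\paragraph{Merging Subtask Solutions.}
Wang and Wang \cite{ww} suggest solving subtasks separately and combining their weights by semi-ring operations. By Theorem~\ref{thm:irr}, a bounded number of exact Boolean subtasks cannot always be chosen cheaper than the original task, even by one percent.

\paragraph{Extracting Rules after Training.}
Take $F$ from Theorem~\ref{thm:approx} and penalize mass with a weight $\lambda>0$. Comparing with an exact solution shows that every minimizer of $H(o_\mu)+\lambda\mu(M)$ has $\mu(M)\le101K^2$ and $H(o_\mu)\le101K^2\lambda$. Yet by the triangle inequality, every composition $P$ as in that theorem satisfies
\[
\|P-o_\mu\|_2\ \ge\ \Big(\sqrt{1-\epsilon}-\sqrt{H(o_\mu)}\Big)\|F\|_2 .
\]
Successful regularized training therefore does not imply that a faithful short rule set of this kind exists.

\paragraph{Placing Discrete Bottlenecks.}
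Suppose an architecture thresholds $L$ modules, each of mass $K$ and with unit margin, and passes the bits to a symbolic reasoner. Theorem~\ref{thm:approx} applies however powerful that reasoner is. A single network of mass $O(K^2)$ solves the same task exactly.

\section{Conclusion and More Discussions}

The semi-ring of measures builds Boolean solutions, but it does not in general take them apart. Bilinear solutions are boundedly generated at mass one. Cubic solutions form a strict hierarchy at every real mass, and they include tasks that no bounded system of group equations approximates. An account of why training yields compositional solutions must therefore use properties of the task beyond binary potentials and small mass. Appendix~\ref{app:future} lists questions that remain open.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Conventions and Cited Results}

We use the following properties of mass, for tensors and for matrices.
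\begin{enumerate}
\item Mass is a norm. By the product $\mu*\mu'$, it is submultiplicative under entrywise products.
\item Mass does not increase under extension by zero, or under pullback along maps of the index sets. A pullback of a group equation is a group equation.
\item If $\|T\|\le K$, then $T(i,j,k)=K\,\E[a_ib_jc_k]$ for random \emph{sign} vectors $a,b,c$. To see this, pad $\mu$ with the zero neuron, and round each weight independently to a sign with the same mean. Let $\widehat T$ be the average of $t$ independent samples. By Hoeffding's inequality, at each entry and for each sign $\pm$,
\begin{equation}\label{eq:hoeff}
\Pr\big[\pm(\widehat T-T)\ge h\big]\le\exp\big(-th^2/(2K^2)\big)\qquad(h>0).
\end{equation}
\end{enumerate}

We also use three published theorems.

\paragraph{Product Ramsey Theorem \cite{grs}.}
For all $q,r$ and $k_1,\dots,k_N$ there is $q'$ such that every $r$-coloring of $\prod_j\binom{[q']}{k_j}$ is constant on $\prod_j\binom{Q_j}{k_j}$ for some $q$-element sets $Q_j\subset[q']$. The case $N=1$ is Ramsey's theorem.

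\paragraph{Graham--Rothschild Theorem \cite{gr}.}
For every finite alphabet $\Sigma$ and all $d,r$ there is $m$ with the following property. Color with $r$ colors the words of length $m$ over $\Sigma\cup\{\xi\}$ that contain $\xi$. Then there is a word $w$ of length $m$ over $\Sigma\cup\{\xi_1,\dots,\xi_d\}$, containing every $\xi_j$, such that all words obtained from $w$ by substituting $\xi$ for one variable and letters for the other variables have the same color.

\paragraph{Forward and Reverse Hypercontractivity \cite{od,morss}.}
Let $0\le\theta<1$. Let $\lambda_\theta$ be the law of $(u,v)\in\{\pm1\}^N\times\{\pm1\}^N$ in which the pairs $(u_j,v_j)$ are independent, with uniform marginals and $\E u_jv_j=\theta$. Write $\lambda=\lambda_0$ for the uniform law. Every \emph{rectangle} $R=A\times B$ satisfies
\begin{equation}\label{eq:hyper}
\lambda(R)^{1/(1-\theta)}\ \le\ \lambda_\theta(R)\ \le\ \lambda(R)^{1/(1+\theta)} .
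\end{equation}

\subsection{Proofs for Mass and Lifts}

\begin{proof}[Proof of Proposition~\ref{prop:net}]
The identity $abc=\frac14c(a+b)^2+\frac14(-c)(a-b)^2$ turns a measure with $\rho[\mu]=F$ into a network of half its mass. Conversely, $c(a+b)^2=a^2\cdot1\cdot c+2abc+1\cdot b^2\cdot c$ gives $\|o_\mu\|\le4\mu(M)$.

An equation over an Abelian group equals the Haar average of $\operatorname{Re}[\chi(f(i))\chi(g(j))\chi(h(k))]$ over the characters $\chi$. This real part is a signed sum of four products of sines and cosines. Over $\F_2^d$ it is a single product of signs.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lift}]
Embed $[m]$ and $V^m$ injectively into $\F_2$-vector spaces $W_1$ and $W_2$ of less than twice their sizes. Put $\Gamma=W_1\times W_2\times W_2$, and map the three index sets into $\Gamma$ by
\[
(s,x)\mapsto(s,x,0),\qquad (s',y)\mapsto(s',0,y),\qquad e\mapsto(0,x',y'),
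\]
where $x',y'$ are the ends of $e$. A triple is consistent exactly when its three images sum to zero. So the indicator of consistency has mass at most $1$. Let $\widetilde\phi$ be an extension of $\phi$ of least mass. Then $F_m$ is the product of that indicator with $\widetilde\phi(x_s,y_{s'})$, and $\|F_m\|\le\|\phi\|$.

If no pair is repeated, the three maps are injective. Extend $F_m$ by zero to $\Gamma^3$, and define on $\Gamma\times\F_2$
\[
(u,\alpha)\circ(v,\beta)=\big(u+v,\ \alpha+\beta+F_m(u,v,u+v)\big).
\]
This operation is bijective in each argument. With $D(u,v,w)=\one[u+v=w]$, its tensor at $((u,\alpha),(v,\beta),(w,\gamma))$ equals
\[
\tfrac12D+(-1)^{\alpha+\beta+\gamma}\big(\tfrac12D-F_m\big).
\]
This has mass at most $1+\|F_m\|$. Setting $\alpha=\beta=0$ and $\gamma=1$ recovers $F_m$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
By \eqref{eq:hoeff} and a union bound over the $n^3$ entries, some $t=O(K^2\log n)$ sign neurons approximate the task within less than $1/2$ everywhere. Their $3nt$ signs determine the task.
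\end{proof}

\subsection{Proofs for Irreducibility}

Fix $1\le K<K'$. For $\tau>1$ put
\[
\Delta(\tau)=\max_{0\le t\le1}\frac{t-t^\tau}{1+t^\tau}.
\]
This function is continuous. It tends to $0$ as $\tau\to1$, and to $1$ as $\tau\to\infty$. Choose positive integers $k_0>k_1$ such that $\tau=k_0/k_1$ and $\Delta=\Delta(\tau)$ satisfy $K<1/\Delta<K'$. From the definition of $\Delta$ and from $t\ge t^\tau$,
\begin{equation}\label{eq:delta}
|t-(1+\Delta)t^\tau|\le\Delta\qquad(0\le t\le1).
\end{equation}
Let $\mathcal H(q,N)$ be the promise problem on $V=[q]^N$ in which $E_i$ consists of the pairs with $u\le v$ coordinatewise and Hamming distance $\dist(u,v)=k_i$.

\begin{theorem}[Restatement of Theorem~\ref{thm:irr}]
All lifts of the problems $\mathcal H(q,N)$ have mass at most $1/\Delta$. For every $L$, one of them is not a composition of $L$ tasks of mass at most $K$.
\end{theorem}

The statement about Latin squares then follows from Proposition~\ref{prop:lift}.

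\begin{proof}
\emph{Mass.} Let $t\in(0,1)$ attain $\Delta$. Take independent signs $\sigma_{j,i}$ with mean $t^{1/(2k_1)}$. Then $\E\prod_j\sigma_{j,u_j}\sigma_{j,v_j}=t^{\dist(u,v)/k_1}$, so this matrix has mass at most $1$. On $E$ we have
\[
\phi=\frac{t^{\dist/k_1}-t^\tau}{t-t^\tau}.
\]
Hence $\|\phi\|\le(1+t^\tau)/(t-t^\tau)=1/\Delta$, and Proposition~\ref{prop:lift} applies.

\emph{Choice of the promise problem.} Take $N,q,d$ from Lemma~\ref{lem:witness} below. We claim that for some $q',N'$, every $2^L$-coloring of the pairs of $\mathcal H(q',N')$ admits a copy of $\mathcal H(q,N)$ on which the color depends only on $\phi$.

By Ramsey's theorem, choose $N'$ so that every $2^L$-coloring of the subsets of $[N']$ of sizes $k_0$ and $k_1$ has an $N$-element set inside which the color depends only on the size. A pair $u\le v$ that differs exactly on $J\subset[N']$ is a choice of a $2$-element set for each $j\in J$ and a $1$-element set for each $j\notin J$. Apply the product Ramsey theorem once for each $J$. For large $q'$ this gives $q$-element sets $Q_j$ such that, inside $\prod_jQ_j$, the color depends only on $J$. Now pick the $N$ homogeneous coordinates and freeze the others. This proves the claim. Let $E$ be the set of pairs of $\mathcal H(q',N')$.

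\emph{Choice of the lift.} Take $m$ from the Graham--Rothschild theorem for the alphabet $E$, with $d$ variables and $2^{L|E|}$ colors. Suppose that $F_m=\Phi(G_1,\dots,G_L)$ with all $\|G_\ell\|\le K$, and write $G=(G_1,\dots,G_L)$. If $w'$ is a word in one variable, whose first occurrence is at position $s$, color $w'$ by the function
\[
E\to\{0,1\}^L,\qquad \sigma\mapsto G(s,w'(\sigma)).
\]
Let $w$ be the resulting word in $d$ variables, let $\gamma:E\to\{0,1\}^L$ be the common color, and let $s_j$ be the first position of $\xi_j$. Then
\begin{equation}\label{eq:gr}
G(s_j,w(e))=\gamma(e_j)\qquad\text{for all }j\in[d],\ e\in E^d .
\end{equation}
In particular $\phi=\Phi\circ\gamma$. Pass to a copy of $\mathcal H(q,N)$ on which $\gamma$ depends only on $\phi$. Its two values must differ, so some coordinate $\gamma_\ell$ equals $\phi$ or $1-\phi$ on this copy.

The first end of $w(e)$ depends only on the first end of $e$, and likewise for the second end. Hence $(j,e)\mapsto(s_j,w(e))$ is induced by maps of the three index sets. Pull $G_\ell$ back to the $d$-th lift of the copy. The result has mass at most $K$. By \eqref{eq:gr}, it equals $\phi(e_j)$ on all consistent triples, or $1-\phi(e_j)$ on all of them. This contradicts Lemma~\ref{lem:witness}.
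\end{proof}

\begin{lemma}\label{lem:witness}
There are $N,q,d$ such that no tensor of mass at most $K$ agrees with $\phi(e_s)$ on all consistent triples of the $d$-th lift of $\mathcal H(q,N)$, and none agrees with $1-\phi(e_s)$ on all of them.
\end{lemma}

\begin{proof}
Since $K\Delta<1$, we can choose $\eta>0$ and $d$ such that $\beta=((\Delta+\eta)^2+16/d)^{1/2}$ satisfies $K\beta<1$.

Let $p$ be the probability law on $\{1,\dots,h\}$ with $p(i)\propto1/i$. We claim that its Fourier transform $\widehat p(\omega)$ is everywhere within $O(1/\log h)$ of the interval $[0,1]$. For $0<|\omega|\le\pi$, consider $\sum_{i\le h}e^{\sqrt{-1}\,i\omega}/i$. The terms with $i\le1/|\omega|$ have positive real parts, and their imaginary parts total at most $1$ in modulus. The other terms total $O(1)$ by summation by parts. Together with $|\widehat p|\le1$, this gives the claim.

Let $\pi_k$ be the law on $\Z^N$ that fills $k$ random distinct coordinates with independent samples from $p$ and sets the rest to zero. Comparison with sampling coordinates with replacement gives
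\[
\Big|\widehat\pi_k(\omega)-\Big(\frac1N\sum_j\widehat p(\omega_j)\Big)^k\Big|\le\frac{k^2}N .
\]
By the claim and \eqref{eq:delta}, for large $h$ and $N$ we have
\begin{equation}\label{eq:mult}
|\widehat\pi_{k_1}-(1+\Delta)\widehat\pi_{k_0}|\le\Delta+\eta\quad\text{everywhere}.
\end{equation}

Put $\bar\pi=(\pi_{k_0}+\pi_{k_1})/2$. Let $\psi$ equal $2$ on the support of $\pi_{k_1}$ and $-2(1+\Delta)$ on the support of $\pi_{k_0}$. Then $\psi\bar\pi=\pi_{k_1}-(1+\Delta)\pi_{k_0}$ and $|\psi|\le4$. Draw independently $s\in[d]$ and $x\in Q=([q]^N)^d$ uniformly, and $z\sim\bar\pi^{\otimes d}$. Define the linear functional
\[
\Lambda(T)=\E\big[\psi(z_s)\,\one[x+z\in Q]\,T(s,(x,x+z))\big].
\]
Let $T$ be the potential of one neuron, with $a$ and $b$ extended by zero outside $Q$. The weight $c$ does not depend on $s$, so Cauchy--Schwarz removes it:
\[
\Lambda(T)^2\le\frac1{d^2}\sum_{s,s'}\E\big[\psi(z_s)\psi(z_{s'})\,a(s,x)a(s',x)\,b(s,x+z)b(s',x+z)\big].
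\]
The terms with $s=s'$ contribute at most $16/d$. A term with $s\ne s'$ is $|Q|^{-1}$ times a convolution form on $\Z^{Nd}$, evaluated at two functions of $\ell_2$-norm at most $|Q|^{1/2}$. Its Fourier multiplier has two factors bounded as in \eqref{eq:mult} and $d-2$ factors bounded by $1$. By Plancherel's theorem the term is at most $(\Delta+\eta)^2$.

Hence $|\Lambda(T)|\le\beta\|T\|$ for every tensor $T$ and every $q$. As $q\to\infty$, the value of $\Lambda$ on $\phi(e_s)$ tends to $1$, and its value on $1-\phi(e_s)$ tends to $-(1+\Delta)$. Both exceed $K\beta$ in modulus for large $q$.
\end{proof}

\subsection{Proofs for Group Equations}

Fix $m\ge3$ and put $N=5m^3$. Let $V=\F_2^{N\times N}$. Let $E_1$ consist of the pairs with $\rank(u+v)=1$, and $E_0$ of those with $\rank(u+v)=3$.

\begin{theorem}[Restatement of Theorem~\ref{thm:eq}]
This promise problem has mass at most $3$. If its lift $F_m$ is a composition of $L$ group equations, then $L\ge m/\log_2(m+1)$.
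\end{theorem}

The Latin square from Proposition~\ref{prop:lift} then has mass at most $4$ and $\log n=\Theta(mN^2)=\Theta(m^7)$, which gives Theorem~\ref{thm:eq}. The proof counts answer patterns over all values of the pointer, as in lower bounds for simultaneous messages \cite{bgkl}.

\begin{proof}
For independent uniform $\alpha,\beta\in\F_2^N$ we have $\E(-1)^{\alpha^\top u\beta}(-1)^{\alpha^\top v\beta}=2^{-\rank(u+v)}$. On $E$ we have $\phi=\frac83\,2^{-\rank(u+v)}-\frac13$. Hence $\|\phi\|\le3$.

Suppose that $F_m=\Phi(G_1,\dots,G_L)$ with $G_\ell=\one[f_\ell g_\ell h_\ell=1]$. We may assume $L\le m$. For each $\ell$ and each $s<s'$, consider the following \emph{comparison}, a statement about $(x,y)\in V^m\times V^m$:
\begin{equation}\label{eq:compare}
f_\ell(s,x)g_\ell(s,y)=f_\ell(s',x)g_\ell(s',y)
\iff
f_\ell(s',x)^{-1}f_\ell(s,x)=g_\ell(s',y)g_\ell(s,y)^{-1}.
\end{equation}
There are $D\le m^3/2$ comparisons. Each is an equality between a function of $x$ and a function of $y$.

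Fix the truth values of all comparisons. For each $\ell$ they determine a partition of $[m]$, and $\{s:G_\ell(s,e)=1\}$ is either empty or one class of that partition. So the lists $e\in E^m$ with these truth values show at most $(m+1)^L$ patterns $(\phi(e_1),\dots,\phi(e_m))$. It remains to find truth values for which all $2^m$ patterns occur.

Let $\nu$ be uniform on $E_1^m$. Some assignment of truth values has $\nu$-probability at least $2^{-D}$. For each comparison $U(x)=W(y)$ that this assignment declares false, choose a uniformly random subset $S$ of the values of $U$ and $W$. Require that $U(x)\in S$ and $W(y)\notin S$. A pair with the assigned truth values meets all these requirements with probability at least $4^{-D}$. For a suitable choice of the subsets we obtain a set
\[
Q=\{(x,y)\in A\times B:\ U^*(x)=W^*(y)\},\qquad \nu(Q)\ge8^{-D}.
\]
Here $A,B$ express the requirements, and $U^*,W^*$ collect the comparisons declared true. Every pair in $Q$ has the assigned truth values. Moreover, if $(x,y)$, $(x',y)$ and $(x',y')$ lie in $Q$, then so does $(x,y')$.

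Fix $J\subset[m]$ and sample $x,y,x',y'$ with independent rows, as follows. For $s\notin J$, let $(x_s,y_s)=(x'_s,y'_s)$ be uniform in $E_1$. For $s\in J$, let $x_s,y_s,x'_s,y'_s$ be a walk with uniform starting point and three independent uniform steps of rank one. Apply Lemma~\ref{lem:walk} conditionally on the rows outside $J$, and then Jensen's inequality. All three pairs lie in $Q$ with probability at least $\nu(Q)^3\ge2^{-9D}\ge2^{-4.5m^3}$.

Three independent uniform nonzero vectors of $\F_2^N$ are linearly dependent with probability at most $4/(2^N-1)$. So the probability that $\rank(x_s+y'_s)\neq3$ for some $s\in J$ is at most $8m/(2^N-1)<2^{-4.5m^3}$. Therefore some $(x,y')\in Q$ has its rows in $E_0$ for $s\in J$ and in $E_1$ for $s\notin J$. Since $J$ was arbitrary, $(m+1)^L\ge2^m$.
\end{proof}

We used the following classical inequality.

\begin{lemma}\label{lem:walk}
If $Q$ contains a fraction $\delta$ of the edges of a regular bipartite graph, then a three-step random walk from a uniform vertex of one side uses only edges of $Q$ with probability at least $\delta^3$.
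\end{lemma}

\begin{proof}
Let each side have $n$ vertices of degree $d$. The number of such walks is $\sum_{xy\in Q}\deg_Q(x)\deg_Q(y)$. By convexity of $t\log t$, the geometric mean of $\deg_Q(x)$ over the edges of $Q$ is at least $|Q|/n$. The same holds for $\deg_Q(y)$. By the AM--GM inequality, the sum is at least $|Q|^3/n^2=\delta^3nd^3$.
\end{proof}

\subsection{Proofs for Inapproximability}

Fix $K\ge3$ and put $\theta=1/\lceil200K^2\rceil$. Let $N$ be a multiple of $4/\theta$, and let $V=\{u\in\{\pm1\}^N:\prod_ju_j=1\}$. Define
\[
E_1=\{(u,v)\in V^2:\langle u,v\rangle=0\},\qquad E_0=\{(u,v)\in V^2:\langle u,v\rangle=\theta N\}.
\]
Both sets are nonempty, because the corresponding Hamming distances are even. Two steps along $E_1$ can flip any two coordinates, so the bipartite graph $E$ is connected. Given a rational $0<p\le1/2$, we repeat the pairs, uniformly within each class, so that $E_1$ makes up a fraction $p$ of $E$. On $E$ we have $\phi=1-\langle u,v\rangle/(\theta N)$. Hence every lift has mass at most $1+1/\theta\le201K^2$.

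\begin{theorem}[Restatement of Theorem~\ref{thm:approx}]
For all $L$ and $\epsilon$ there are $p,N,m$ such that every composition of $L$ tasks, each a group equation or a $K$-margin predicate, has loss at least $1-\epsilon$ on $F_m$.
\end{theorem}

The proof uses four lemmas, which are stated and proved after it. Lemma~\ref{lem:color} replaces the parts by colorings of the index sets, and Lemma~\ref{lem:sim} removes the third index. Lemma~\ref{lem:sphere} replaces the exact promise by independent coordinates. Lemma~\ref{lem:base} then treats the resulting problem in two variables.

\begin{proof}
We choose the parameters in the following order. Put $\delta=\epsilon2^{-L-1}$. Let $\delta'\le1$ be given by Lemma~\ref{lem:base} for $L+2$ matrices and density $\delta/16$. Put $\eta=\delta\delta'/8$ and choose $p\le\epsilon\delta\delta'/8$. Take $r$ from Lemma~\ref{lem:color} with $\zeta=p\eta$. Take $N$ so large that the error in Lemma~\ref{lem:sphere} is at most $\eta/r^2$. Finally, take $m$ from Lemma~\ref{lem:sim}.

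Let $\nu_i$ be the uniform law on the consistent triples with $F_m=i$. Fix $G_1,\dots,G_L$. For $\sigma\in\{\pm1\}^L$, let $C_\sigma$ be the set of consistent triples on which $2G_\ell-1=\sigma_\ell$ for all $\ell$. We claim that
\begin{equation}\label{eq:leak}
\nu_1(C_\sigma)\ge\delta\quad\Longrightarrow\quad\nu_0(C_\sigma)\ge\delta\delta'/2 .
\end{equation}

Take the colorings and the functions $\widehat g_\ell$ of Lemma~\ref{lem:color}. Its exceptional set has measure at most $\eta$ under both $\nu_0$ and $\nu_1$. Apply Lemma~\ref{lem:sim} to these colorings to obtain a random triple $(f_1,f_2,\gamma)$, and set
\[
g_\ell(u,v)=\sigma_\ell\,\widehat g_\ell(f_1(u),f_2(v),\gamma).
\]
These are random matrices of mass at most $K$. If $\nu_1(C_\sigma)\ge\delta$, the expected fraction of $E_1$ on which all $g_\ell\ge1/2$ is at least $\delta-2\eta\ge3\delta/4$. So this fraction is at least $\delta/2$ with probability at least $\delta/4$.

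Fix such an outcome. Extend the $g_\ell$ by zero to all pairs of sign vectors. Add the two matrices $\prod_ju_j$ and $\prod_jv_j$, which have mass $1$ and test membership in $V$. The event that all $L+2$ matrices are at least $1/2$ is a union of at most $r^2$ disjoint rectangles in $V\times V$. So is the event that all of them exceed $-1/2$. By Lemma~\ref{lem:sphere}, the first event has $\lambda$-measure at least $(\delta/2-\eta)/4\ge\delta/16$. By Lemma~\ref{lem:base}, the second has $\lambda_\theta$-measure at least $\delta'$. By Lemma~\ref{lem:sphere} again, it contains a fraction at least $4\delta'-\eta$ of $E_0$.

We now return to the lift through Lemma~\ref{lem:sim}. Outside the exceptional set, $\sigma_\ell\widehat g_\ell>-1/2$ forces $2G_\ell-1=\sigma_\ell$. Hence
\[
\nu_0(C_\sigma)\ \ge\ \tfrac\delta4(4\delta'-\eta)-2\eta\ \ge\ \delta\delta'/2,
\]
which proves \eqref{eq:leak}.

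A composition is constant on each $C_\sigma$. If $C_\sigma$ contains $n_1$ ones and $n_0$ zeros of $F_m$, the squared error there is at least $n_1n_0/(n_1+n_0)$. When $\nu_1(C_\sigma)\ge\delta$, the implication \eqref{eq:leak} gives $n_1/n_0\le4p/(\delta\delta')\le\epsilon/2$. The error is then at least $(1-\epsilon/2)n_1$. The remaining classes contain at most a fraction $2^L\delta=\epsilon/2$ of the ones. So the loss is at least $(1-\epsilon/2)^2\ge1-\epsilon$.
\end{proof}

\begin{lemma}[Reduction to Colorings]\label{lem:color}
For $K\ge3$, $L\geq1$ and $\zeta>0$ there is $r=r(K,L,\zeta)$ with the following property. Let $G_1,\dots,G_L$ be group equations or $K$-margin predicates on the index sets of any lift. Then there are colorings $\mathsf a,\mathsf b,\mathsf c$ of $I_1,I_2,I_3$ by $[r]$, and functions $\widehat g_\ell:[r]^3\to\mathbb R$, such that:
\begin{enumerate}
\item each matrix $\widehat g_\ell(\cdot,\cdot,\gamma)$ has mass at most $K$;
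\item on all but a fraction $\zeta$ of the consistent triples, $(2G_\ell-1)\,\widehat g_\ell(\mathsf a,\mathsf b,\mathsf c)\ge1/2$ for every $\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to treat one task $G$ with error $\zeta/L$, and then take products of colorings. We give a random construction whose number of colors depends only on an integer $t$. Its expected error tends to zero as $t\to\infty$, at a rate depending only on $K$.

For a margin predicate, sample $t$ sign neurons and color each index by its $t$ weights. Let $\widehat g$ be the sample average $\widehat T$, and apply \eqref{eq:hoeff}.

For an equation $G=\one[fgh=1]$, sample $s_1,\dots,s_t\in[m]$ uniformly, and sample uniformly random sign functions $\chi_1,\dots,\chi_t$ on the group. Let $\mathsf a(s,x)$ and $\mathsf b(s,y)$ record, respectively, the arrays
\[
\alpha_{ij}=\chi_j\big(f(s_i,x)^{-1}f(s,x)\big),\qquad
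\beta_{ij}=\chi_j\big(g(s_i,y)g(s,y)^{-1}\big).
\]
Let $\mathsf c(e)$ record the first $i$ with $G(s_i,e)=1$, if there is one. In that case put $\widehat g=-1+\frac2t\sum_j\alpha_{ij}\beta_{ij}$, and otherwise put $\widehat g=-1$. For fixed $\mathsf c$, this matrix has mass at most $3$.

If $i$ exists, then by \eqref{eq:compare} the two group elements above coincide exactly when $G(s,e)=1$. So the required inequality fails with probability at most $e^{-t/32}$. If no $i$ exists, it fails only when $G(s,e)=1$. For uniform $s$, this event has probability at most $1/(t+1)$, because $s,s_1,\dots,s_t$ are exchangeable.
\end{proof}

The next lemma combines weak regularity \cite{fk} with the dependency-breaking variables of parallel repetition \cite{raz,hol}.

\begin{lemma}[Removing the Third Index]\label{lem:sim}
Fix a promise problem whose bipartite graph $E$ is connected, an integer $r$, and $\eta>0$. The following holds for all large $m$. For any colorings $\mathsf a,\mathsf b,\mathsf c$ of $I_1,I_2,I_3$ by $[r]$, there is a random triple $(f_1,f_2,\gamma)$, with $f_1,f_2:V\to[r]$ and $\gamma\in[r]$, such that for every $(u,v)\in E$ these two laws are within $\eta$ in total variation:
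\begin{enumerate}
\item the law of $(f_1(u),f_2(v),\gamma)$;
\item the law of $(\mathsf a(s,x),\mathsf b(s,y),\mathsf c(e))$ for a uniform consistent triple, conditioned on $(x_s,y_s)=(u,v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $e$ be uniform in $E^m$, with ends $x,y$. Put $\eta'=\eta/(2r^3|E|)$.

\emph{Step 1: a model for $\mathsf c$.} Given partitions $\mathsf p,\mathsf q$ of $V^m$, let $\kappa(\cdot\mid\mathsf p(x),\mathsf q(y))$ be the conditional law of $\mathsf c(e)$ given the parts containing $x$ and $y$. We choose the partitions so that, for every $\gamma\in[r]$ and every rectangle $R\subset V^m\times V^m$,
\[
\Big|\E\,\one_R(x,y)\big(\one[\mathsf c(e)=\gamma]-\kappa(\gamma\mid\mathsf p(x),\mathsf q(y))\big)\Big|\le\eta' .
\]
Start with the trivial partitions, and refine them by any rectangle that violates this bound. Each refinement raises the quantity $\sum_\gamma\E\,\kappa(\gamma\mid\mathsf p,\mathsf q)^2\le1$ by at least $\eta'^2$. The process therefore ends with at most $r'=2^{1/\eta'^2}$ parts on each side, a bound independent of $m$.

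For fixed $s$, prescribing $x_s$, $y_s$, $\mathsf a(s,x)$ and $\mathsf b(s,y)$ defines a rectangle. So replacing $\mathsf c(e)$ by a sample from $\kappa$ changes the second law by at most $r^3|E|\eta'=\eta/2$.

\emph{Step 2: the parts barely depend on row $s$.} For each row $j$, let $\Omega_j$ consist of a fair coin together with $x_j$ or $y_j$, according to the coin. Write $\Omega=(\Omega_j)_{j\ne s}$. Given $s$, $\Omega$ and $(x_s,y_s)=(u,v)$, the ends $x$ and $y$ are independent. The law of $x$ then depends only on $(s,\Omega,u)$, and that of $y$ only on $(s,\Omega,v)$. Let $P_u$ and $Q_v$ be the resulting laws of $\mathsf p(x)$ and $\mathsf q(y)$.

Given all of $\Omega_1,\dots,\Omega_m$, the rows $x_j$ are independent. In terms of mutual information, this gives
\[
\ln r'\ \ge\ \sum_sI\big(\mathsf p(x);x_s\mid\Omega_1,\dots,\Omega_m\big)
=\frac12\sum_sI\big(\mathsf p(x);x_s\mid y_s,\Omega\big).
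\]
Let $\bar P_v$ be the law of $\mathsf p(x)$ given $s$, $\Omega$ and $y_s=v$. By Pinsker's inequality, the mean of $\|P_u-\bar P_v\|_{\rm TV}$ over $s$, $\Omega$ and $(u,v)\in E$ is at most $\sqrt{(\ln r')/m}$. Fix $u_0,v_0\in V$. The graph $E$ is fixed and connected, so summing along paths gives $\E\|P_u-P_{u_0}\|_{\rm TV}\le\eta/4$ for every $u$ once $m$ is large. By symmetry, $\E\|Q_v-Q_{v_0}\|_{\rm TV}\le\eta/4$ for every $v$.

\emph{Step 3: the simulation.} Sample $s$ and $\Omega$. Sample parts $p_0\sim P_{u_0}$ and $q_0\sim Q_{v_0}$ independently, and then $\gamma\sim\kappa(\cdot\mid p_0,q_0)$. For each $u$, sample $x$ given $s$, $\Omega$, $x_s=u$ and $\mathsf p(x)=p_0$, and put $f_1(u)=\mathsf a(s,x)$. Define $f_2$ in the same way, with independent randomness. Undefined conditional laws are chosen arbitrarily.

If $p_0,q_0$ were drawn from $P_u,Q_v$ instead, then $(f_1(u),f_2(v),\gamma)$ would have exactly the law obtained in Step 1. By Step 2, the actual law differs from it by at most $\eta/2$.
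\end{proof}

\begin{lemma}[Removing the Exact Promise]\label{lem:sphere}
As $N\to\infty$, uniformly over rectangles $R\subset V\times V$, the fraction of $E_1$ in $R$ is $4\lambda(R)+o(1)$, and the fraction of $E_0$ in $R$ is $4\lambda_\theta(R)+o(1)$.
\end{lemma}

\begin{proof}
Let $\vartheta\in\{0,\theta\}$. The two quantities to be compared are convolution forms on the group $V$, evaluated at indicator functions. It suffices to compare their Fourier multipliers uniformly. Every character of $V$ has the form $\chi_S(z)=\prod_{i\in S}z_i$ with $j=|S|\le N/2$. The multiplier of $4\lambda_\vartheta$ is $\vartheta^j+\vartheta^{N-j}$, with $0^0=1$. The other multiplier is $\E\chi_S(z)$, where $z$ is uniform subject to $\sum_iz_i=\vartheta N$. For fixed $j$, both tend to $\vartheta^j$.

If $j\ge j_0$, match $j_0$ elements of $S$ with $j_0$ elements outside $S$. Swapping the first matched pair on which $z$ disagrees preserves the law of $z$ and reverses the sign of $\chi_S(z)$. So $|\E\chi_S(z)|$ is at most the probability that all matched pairs agree. This probability tends to $((1+\vartheta^2)/2)^{j_0}$. The first multiplier is at most $2\vartheta^{j_0}$. Letting $j_0\to\infty$ completes the proof.
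\end{proof}

The splitting argument in the next lemma is a Hilbert-space form of the one behind stable regularity \cite{ms}.

\begin{lemma}[The Problem in Two Variables]\label{lem:base}
For all $L\ge1$ and $0<\delta\le1$ there is $\delta'=\delta'(K,L,\delta)>0$ with the following property. For every $N$ and all matrices $g_1,\dots,g_L$ on $\{\pm1\}^N\times\{\pm1\}^N$ of mass at most $K$,
\[
\lambda\{g_\ell\ge1/2\text{ for all }\ell\}\ge\delta
\quad\Longrightarrow\quad
\lambda_\theta\{g_\ell>-1/2\text{ for all }\ell\}\ge\delta' .
\]
\end{lemma}

\begin{proof}
By the sign representation, $g_\ell(u,v)=K\langle a_\ell(u),b_\ell(v)\rangle$ with unit vectors in a Hilbert space. Let $C$ be the event on the left. Let $A$ be the set of $u$ such that $(u,v)\in C$ for at least a fraction $\delta/2$ of all $v$. Its density $\alpha$ is at least $\delta/2$.

We shrink $A$ while maintaining, for each $\ell$, a ball with center $o_\ell$ that contains $a_\ell(A)$. Initially this is the unit ball. In terms of the current density $\alpha$ of $A$, put
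\[
\eta=\eta(\alpha)=\Big(\frac{(\alpha\delta/4)^2}{8L}\Big)^4 .
\]
Suppose that for some $\ell$, some $v$ and some sign $\pm$, the set
\begin{equation}\label{eq:cap}
\{u\in A:\ \pm K\langle a_\ell(u)-o_\ell,\,b_\ell(v)\rangle\ge1/4\}
\end{equation}
has density greater than $\eta$ in $\{\pm1\}^N$. Replace $A$ by this set, and move $o_\ell$ by $\pm b_\ell(v)/(4K)$. Expanding the square shows that the squared radius of the $\ell$-th ball can be lowered by $1/(16K^2)$. So the process stops after at most $16K^2L$ steps. The final $\alpha$ is therefore bounded below in terms of $K,L,\delta$. At the end, every set \eqref{eq:cap} has density at most $\eta$.

Put $B=\{v:K\langle o_\ell,b_\ell(v)\rangle\ge1/4\text{ for all }\ell\}$ and $R=A\times B$. If $v\notin B$, the points $u\in A$ with $(u,v)\in C$ lie in one of the sets \eqref{eq:cap}. Hence
\[
\lambda(R)\ge\alpha\delta/2-\eta\ge\alpha\delta/4 .
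\]
If $v\in B$, the points $u\in A$ with $g_\ell(u,v)<0$ also lie in such a set. Hence $\lambda(R\cap\{g_\ell<0\})\le\eta$ for every $\ell$. By the lower bound in \eqref{eq:hyper} and Lemma~\ref{lem:rigid},
\[
\lambda_\theta\{g_\ell>-1/2\text{ for all }\ell\}\ \ge\ (\alpha\delta/4)^2-4L\eta^{1/4}\ =\ \tfrac12(\alpha\delta/4)^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:rigid}
Let $g$ have mass at most $K$, let $R$ be a rectangle, and let $0<\eta<1$. If $\lambda(R\cap\{g<0\})\le\eta$, then $\lambda_\theta(R\cap\{g\le-1/2\})\le4\eta^{1/4}$.
\end{lemma}

\begin{proof}
Let $\widehat g$ be the average of $t=\lceil32K^2\ln(1/\eta)\rceil$ sampled sign neurons, and put $S=R\cap\{\widehat g<-1/4\}$. By \eqref{eq:hoeff}, we have $\E\lambda(S)\le2\eta$, and each point of $R\cap\{g\le-1/2\}$ lies in $S$ with probability at least $1-\eta$.

The set $S$ is a union of at most $4^t$ disjoint rectangles. The upper bound in \eqref{eq:hyper} and H\"older's inequality give
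\[
\lambda_\theta(S)\le4^{t\theta}\lambda(S)^{1/(1+\theta)}\le4^{t\theta}\lambda(S)^{1/2}.
\]
Since $\theta\le1/(200K^2)$ and $32\ln4/200<1/4$, we have $4^{t\theta}\le2\eta^{-1/4}$. Taking expectations gives $\E\lambda_\theta(S)\le2\sqrt2\,\eta^{1/4}$. The measure in question is therefore at most $2\sqrt2\,\eta^{1/4}+\eta\le4\eta^{1/4}$.
\end{proof}

\section{Future Directions}\label{app:future}

\subsection{Beyond the Present Rates}
The number of group equations needed for tasks of bounded mass lies between $(\log n)^{1/7-o(1)}$ and $O(\log n)$. We have not determined the exponent. Theorem~\ref{thm:irr} has a sharp threshold, whereas Theorem~\ref{thm:approx} separates $K$ from $O(K^2)$. We do not know whether the approximate hierarchy is equally sharp.

\subsection{Beyond the Solution Space}
Our tasks have exact solutions of bounded mass, and mass-penalized minimizers fit them well. It remains open whether Wasserstein gradient flow reaches such solutions from a random initialization while keeping their size bounded. A positive answer would show that gradient-based training itself produces economical Boolean solutions with no short symbolic decomposition.

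\end{document}
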